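\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[comma]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Error Bound for the Multivariate Low-Rank SPDE State-Space Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the error bound for the Low-Rank State-Space Model of Rodeschini, Tedesco, Finazzi, Otto and Fass\`o. When the Mat\'ern innovations are discretised by the Stochastic Partial Differential Equation (SPDE) approach on a mesh with maximum edge length $h$, the mean squared $L^2$ error of the observable process is $\mathcal O(h^2)$, uniformly in time. The proof rests on one observation: the Galerkin error operator is non-negative and dominated by the exact solution operator, so the min--max principle bounds each of its eigenvalues. No intermediate random field, duality argument or discrete eigenfunction estimate is needed. The same argument covers smooth domains and polygons with any number of re-entrant corners, and it requires only a minimum angle condition on the mesh. Weak convergence of the latent process follows as a corollary.
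\end{abstract}

\section{Introduction}\label{sec:introduction}

Environmental data often consist of several variables recorded over time at many locations. The State-Space Model (SSM) describes such data through latent autoregressive Gaussian fields, but the cost of filtering is cubic in the number of locations. To reduce it, \citet{rodeschini} replace each Mat\'ern innovation by the finite element representation of \citet{lindgren}, obtaining the Low-Rank State-Space Model (LR-SSM). Their main accuracy result, Theorem~3, compares the observable process $\bm y_t$ with its low-rank version $\bm y_t^R$:
\begin{equation}\label{eq:main}
\mathbb E\|\bm y_t-\bm y_t^R\|^2\le C\,\frac{1-\varphi^{2(t+1)}}{1-\varphi^2}\,h^2 .
\end{equation}
Here $\|\cdot\|$ is the $L^2$ norm over the planar domain, $h$ is the longest edge of the mesh, and $\varphi<1$ is the largest modulus of the autoregressive coefficients.

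The difficulty lies in bounding the error of a single innovation. The argument in the preprint\footnote{Theorem numbers and comments refer to the preprint of September 2025. We have not examined the proofs in the journal version.} does not establish this step, because it bounds the $L^2$ norm of a zero-mean function by its $\mathcal H^{-1}$ norm, an inequality that fails along the Neumann eigenfunctions. The natural comparison is therefore with the literature on elliptic equations driven by white noise.

Three classes of argument are available there. The first regularises the noise, either by piecewise constants \citep{cao2007} or by spectral truncation \citep{zhang,cao2020}. Truncation gives the sharp order, but for a discrete field driven by the truncated noise. The second compares exact and discrete spectral expansions. \citet{bolin} obtain the sharp order under full elliptic regularity, with about $h^{-2}$ basis functions, while \citet{cox} allow non-convex domains with quasi-uniform meshes and lose an arbitrarily small power of $h$. The third integrates the error of the discrete Green's function \citep{scott,casas} over the position of its pole. This is short, but it needs both full regularity and quasi-uniformity.

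The closest work, and the simplest treatment we know that reaches the sharp order at a re-entrant corner, is that of \citet{pryer}. It concerns a discontinuous Galerkin method for the Dirichlet problem. The error is split at an intermediate field, namely the exact solution driven by the discretised noise. One part is summed over the eigenfunctions of the differential operator. The other is bounded by a duality argument and a count of the $R$ basis functions. In the regular case this gives $\mathcal O(h^2+Rh^4)$, and quasi-uniformity supplies $R=\mathcal O(h^{-2})$. A polygon with one re-entrant corner is then treated separately, with further duality estimates. These steps would remain if the proof were rewritten for continuous elements.

In this paper, we prove \eqref{eq:main} without splitting the error, without duality, and without any relation between $R$ and $h$. The last point matters for the LR-SSM, whose meshes follow the monitoring network and are only assumed to satisfy an angle condition. We start from the classical fact that the energy of the Galerkin error equals the error in the energy \citep[Chapter~1]{strang}. Read as a statement about quadratic forms, it bounds the $j$th eigenvalue of the error operator by a multiple of $\min(h^2,1/j)$. There is at most one exception for each re-entrant corner, and it is $\mathcal O(h)$. Summing the squares gives the result. A sum of the same form appears in \citet[Lemma~3.10]{pryer}, and Section~4 of that paper already shows that a corner is harmless because its contribution has finite rank. Our contribution is to apply the min--max principle to the error operator itself, which makes the other steps unnecessary.

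The paper proceeds as follows. Section~\ref{sec:framework} defines the two models and states the results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the appendix, with the central argument in Appendix~\ref{app:innovation}.

\section{State-Space Model Framework}\label{sec:framework}

In this section, we fix the model. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$. The observable field $\bm y_t$, with $p$ components, and the latent field $\bm z_t$, with $q$ components, satisfy
\begin{equation}\label{eq:ssm}
\bm y_t=\bm X_t'\bm\beta+\bm W\bm z_t+\bm\varepsilon_t,
\qquad
\bm z_t=\bm F\bm z_{t-1}+\bm\eta_t,\qquad t\ge1 .
\end{equation}
Here $\bm X_t'\bm\beta$ is the regression term, $\bm\varepsilon_t$ is the measurement error, $\bm W$ is a $p\times q$ matrix with spectral norm $\|\bm W\|$, and $\bm F=\operatorname{diag}(f_1,\dots,f_q)$ with $\varphi=\max_i|f_i|<1$.

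We adopt the conventions under which \citet[Theorem~2 and Appendix~C]{rodeschini} carry out their error analysis. The recursion starts from $\bm z_0=\bm\eta_0$, and the components of $\bm\eta_t$ solve the Mat\'ern SPDE of smoothness $\nu=1$ with Neumann conditions,
\begin{equation}\label{eq:spde}
(\kappa_i^2-\Delta)\eta_{i,t}=\tau_i\mathcal W_{i,t}\ \text{ in }\Omega,
\qquad \partial_n\eta_{i,t}=0\ \text{ on }\partial\Omega .
\end{equation}
The $\mathcal W_{i,t}$ are independent Gaussian white noises, and $\kappa_i,\tau_i>0$. The value $\tau_i=2\sqrt\pi\,\kappa_i$ gives unit variance on the whole plane.

To interpret \eqref{eq:spde}, drop the indices and set
\[
a(u,v)=\kappa^2\langle u,v\rangle+\langle\nabla u,\nabla v\rangle,
\qquad \|u\|_a^2=a(u,u).
\]
For $g\in L^2(\Omega)$, let $Sg\in\mathcal H^1(\Omega)$ be the solution of
\begin{equation}\label{eq:S}
a(Sg,v)=\langle g,v\rangle\qquad\text{for all }v\in\mathcal H^1(\Omega).
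\end{equation}
Thus $S$ inverts $\kappa^2-\Delta$ under Neumann conditions, and \eqref{eq:spde} means that $\langle\eta,g\rangle=\tau\mathcal W(Sg)$ for every $g\in L^2(\Omega)$.

\subsection{Low-Rank SPDE Approximation}

A mesh is a finite set of closed triangles that cover $\Omega$, each meeting $\Omega$, such that any two intersect in a common edge, in a common vertex, or not at all. Let $\psi_1,\dots,\psi_R$ be its continuous piecewise linear nodal functions, restricted to $\Omega$, and let $\mathcal H_R$ be their span. The Neumann condition is natural for the form $a$, so it places no constraint on $\mathcal H_R$.

The Galerkin projection of $\eta$ is the field $\eta^R=\sum_k w_k\psi_k$ determined by
\begin{equation}\label{eq:galerkin}
a(\eta^R,v)=\tau\mathcal W(v)\qquad\text{for all }v\in\mathcal H_R .
\end{equation}
With $\bm C_{kl}=\langle\psi_k,\psi_l\rangle$ and $\bm K_{kl}=a(\psi_k,\psi_l)$, the weights are centred Gaussian with the usual precision matrix $\tau^{-2}\bm K\bm C^{-1}\bm K$. Projecting every innovation gives the LR-SSM
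\begin{equation}\label{eq:lrssm}
\bm y_t^R=\bm X_t'\bm\beta+\bm W\bm z_t^R+\bm\varepsilon_t,
\qquad
\bm z_t^R=\bm F\bm z_{t-1}^R+\bm\eta_t^R,
\qquad \bm z_0^R=\bm\eta_0^R,
\end{equation}
with the same parameters and measurement errors as \eqref{eq:ssm}.

\subsection{Approximation Bounds and Convergence}

We first bound the error of one innovation. The bound on the observable process and the convergence of the latent process then follow.

\begin{assumption}\label{ass:mesh}
$(i)$ The domain $\Omega$ is a polygon, not necessarily convex, or has a $C^2$ boundary; $(ii)$ every angle of every triangle of the mesh is at least $\theta>0$.
\end{assumption}

Part $(i)$ includes both kinds of domain considered by \citet{rodeschini}, and part $(ii)$ is their mesh condition. The ratio of the largest triangle to the smallest is unrestricted, and $h$ need not be small.

\begin{theorem}[Error of One Innovation]\label{thm:innovation}
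Under Assumption~\ref{ass:mesh}, there is a constant $c_\kappa$, depending only on $\Omega$, $\theta$ and $\kappa$, such that
\[
\mathbb E\|\eta-\eta^R\|^2\le \tau^2c_\kappa\,h^2 .
\]
\end{theorem}

Appendix~\ref{app:innovation} contains the proof. The next statement is Theorem~3 of \citet{rodeschini}, with its constant made explicit.

\begin{theorem}[Error of the Observable Process]\label{thm:main}
Let Assumption~\ref{ass:mesh} hold, and let $\bm y_t$ and $\bm y_t^R$ be given by \eqref{eq:ssm} and \eqref{eq:lrssm}. Put $c_*=\max_i\tau_i^2c_{\kappa_i}$. Then, for every $t\ge1$,
\[
\mathbb E\|\bm y_t-\bm y_t^R\|^2\le c_*\,q\,\|\bm W\|^2\;\frac{1-\varphi^{2(t+1)}}{1-\varphi^2}\;h^2 .
\]
\end{theorem}

The proof, given in Appendix~\ref{app:main}, also covers other initial states. It suffices that $\bm z_0-\bm z_0^R$ be independent of the later noises and satisfy $\mathbb E\|\bm z_0-\bm z_0^R\|^2\le qc_0h^2$, in which case $c_*$ becomes $\max(c_*,c_0)$.

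The original statement could also be read with stationary Mat\'ern innovations restricted to $\Omega$, or with orthogonal projection in $L^2(\Omega)$. Appendix~\ref{app:boundary} settles these readings. With the orthogonal projection, the bound holds for both kinds of innovation. A stationary innovation cannot be approximated by the Neumann field \eqref{eq:galerkin}, so the convention \eqref{eq:spde} is needed for the Galerkin projection.

Finally, we recover the weak convergence result of \citet[Theorem~2]{rodeschini}, with a rate.

\begin{corollary}[Convergence of the Latent Process]\label{cor:weak}
Let $h\to0$ along meshes satisfying Assumption~\ref{ass:mesh} with a common $\theta$. The fields $\bm z_t$ and $\bm z_t^R$ are centred and, uniformly in $i,j,t,t'$,
\[
\bigl\|\operatorname{Cov}\bigl(z^R_{i,t}(\cdot),z^R_{j,t'}(\cdot)\bigr)-\operatorname{Cov}\bigl(z_{i,t}(\cdot),z_{j,t'}(\cdot)\bigr)\bigr\|_{L^2(\Omega\times\Omega)}=\mathcal O(h).
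\]
Hence the means and covariances of all functionals $\langle g,z^R_{i,t}\rangle$, with $g\in L^2(\Omega)$, converge to those of $\langle g,z_{i,t}\rangle$. This is weak convergence in the sense of \citet{lindgren}, jointly over components and times.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

This paper derives the error bound of the LR-SSM from a single identity for the Galerkin error operator. Interpolation controls the large eigenvalues of that operator, and comparison with the exact solution operator controls the small ones. The number of mesh vertices never enters the bound, so locally refined meshes need no additional work.

The argument uses a symmetric and conforming discretisation, and it does not replace the analysis of discontinuous methods in \citet{pryer}. Like the original theorem, it concerns the projected field; the further effect of mass lumping is studied by \citet{almeida}. The identifiability and parameter bias results of \citet{rodeschini} are separate statements and are not treated here.

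\appendix
\section*{Appendix}
Section~\ref{app:notation} states the textbook results that we use, all of which are deterministic. Sections~\ref{app:innovation} and~\ref{app:main} contain the proofs. Section~\ref{app:boundary} treats the alternative readings of the model and is not needed for the results above.

\section{Notation and Classical Results}\label{app:notation}

The letter $c$ denotes a constant that depends only on $\Omega$, $\theta$ and $\kappa$, and may change between occurrences. For a compact, self-adjoint, non-negative operator $A$, we write $\mu_1(A)\ge\mu_2(A)\ge\dots$ for its eigenvalues, repeated according to multiplicity.

\paragraph*{Min--max principle.} The number $\mu_j(A)$ is the least $b$ such that $\langle Ag,g\rangle\le b\|g\|^2$ on some closed subspace of codimension less than $j$ \citep[Chapter~28]{lax}.

\paragraph*{Interpolation.} Under Assumption~\ref{ass:mesh},
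\begin{equation}\label{eq:interp}
\min_{v\in\mathcal H_R}\|u-v\|_a^2\le c\,h^2\|u\|_{\mathcal H^2}^2,
\qquad
\min_{v\in\mathcal H_R}\|u-v\|_a^2\le c\,h\,\|u\|_{W^{2,4/3}}^2 .
\end{equation}
These are the cases $r=2$ and $r=4/3$ of the estimate $\|u-Iu\|_{\mathcal H^1(K)}\le c\,h^{2-2/r}|u|_{W^{2,r}(K)}$ for the linear interpolant $Iu$ on a triangle $K$ \citep[Theorem~3.1.6]{ciarlet}. The squares are summed over the triangles using $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^r}$. If the mesh extends beyond $\Omega$, one first extends $u$ boundedly to $W^{2,r}(\mathbb R^2)$ \citep[Chapter~VI]{stein}. If $h>1$, one takes $v=0$.

\paragraph*{Elliptic regularity.} Let $N$ be the number of re-entrant corners of $\Omega$, so that $N=0$ for a convex polygon or a $C^2$ domain. There is a closed subspace $\mathcal X\subset L^2(\Omega)$, of codimension at most $N$, such that
\begin{equation}\label{eq:reg}
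\|Sg\|_{\mathcal H^2}\le c\|g\|\quad(g\in\mathcal X),
\qquad
\|Sg\|_{W^{2,4/3}}\le c\|g\|\quad(g\in L^2(\Omega)).
\end{equation}
Indeed, a weak solution of the homogeneous Neumann problem with $\Delta u\in L^2(\Omega)$ lies in $\mathcal Y=\mathcal H^2(\Omega)\oplus\operatorname{span}(s_1,\dots,s_N)$ \citep[Chapter~2 and Theorem~4.4.3.7]{grisvard}. In polar coordinates $(\rho,\vartheta)$ at a corner of angle $\omega\in(\pi,2\pi)$, the function $s_k$ is a smooth cut-off of $\rho^{\pi/\omega}\cos(\pi\vartheta/\omega)$. Its second derivatives are $\mathcal O(\rho^{\pi/\omega-2})$, and they belong to $L^{4/3}$ because $\pi/\omega>1/2$. By the closed graph theorem, $S:L^2(\Omega)\to\mathcal Y$ is bounded, which gives \eqref{eq:reg} with $\mathcal X=\{g:Sg\in\mathcal H^2(\Omega)\}$.

\section{Proof of Theorem~\ref{thm:innovation}}\label{app:innovation}

\begin{proof}
Let $S_Rg$ be the $a$-orthogonal projection of $Sg$ onto $\mathcal H_R$, so that $a(S_Rg,v)=\langle g,v\rangle$ for all $v\in\mathcal H_R$. Both $S$ and $S_R$ are self-adjoint on $L^2(\Omega)$, since $a$ is symmetric, and compact, since they map boundedly into $\mathcal H^1(\Omega)$. Put $D=S-S_R$. By \eqref{eq:S} and orthogonality,
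\begin{equation}\label{eq:key}
\langle Dg,g\rangle=a(Sg-S_Rg,\,Sg)=\|Sg-S_Rg\|_a^2=\min_{v\in\mathcal H_R}\|Sg-v\|_a^2 .
\end{equation}
Thus $D$ is non-negative. Inserting \eqref{eq:interp} and \eqref{eq:reg} in \eqref{eq:key} gives the first two inequalities below, and choosing $v=0$ gives the third. The min--max principle turns each into an eigenvalue bound:
\begin{align}
\langle Dg,g\rangle&\le ch\,\|g\|^2\ \text{ on }L^2(\Omega),
&&\text{so}\quad \mu_j(D)\le ch\ \text{ for all }j;\label{eq:b1}\\
\langle Dg,g\rangle&\le ch^2\|g\|^2\ \text{ on }\mathcal X,
&&\text{so}\quad \mu_j(D)\le ch^2\ \text{ for }j>N;\label{eq:b2}\\
\langle Dg,g\rangle&\le\langle Sg,g\rangle\ \text{ on }L^2(\Omega),
&&\text{so}\quad \mu_j(D)\le\mu_j(S)\le c/j\ \text{ for all }j.\label{eq:b3}
\end{align}
The inequality $\mu_j(S)\le c/j$ is Weyl's bound in the plane, which we verify below. It also shows that $S$ is Hilbert--Schmidt, so that $\eta$ is a random element of $L^2(\Omega)$.

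By \eqref{eq:galerkin}, $\langle\eta^R,g\rangle=a(\eta^R,S_Rg)=\tau\mathcal W(S_Rg)$, and hence $\langle\eta-\eta^R,g\rangle=\tau\mathcal W(Dg)$. Parseval's identity in an orthonormal eigenbasis of $D$, followed by \eqref{eq:b1}--\eqref{eq:b3}, yields
\[
\tau^{-2}\,\mathbb E\|\eta-\eta^R\|^2=\sum_{j\ge1}\mu_j(D)^2
\le Nc^2h^2+c^2\int_0^\infty\min(h^4,x^{-2})\,dx=(N+2)\,c^2h^2 .\qedhere
\]
\end{proof}

\paragraph*{Weyl's bound.} This classical estimate is itself a consequence of \eqref{eq:b2}. Divide a fixed square containing $\Omega$ into $n^2$ equal squares, halve each along a diagonal, and keep the triangles that meet $\Omega$. If $g$ is orthogonal in $L^2(\Omega)$ to the at most $(n+1)^2$ nodal functions of this mesh, its Galerkin solution vanishes. For this mesh, \eqref{eq:b2} therefore gives $\langle Sg,g\rangle\le cn^{-2}\|g\|^2$ on a closed subspace of codimension at most $N+(n+1)^2$. Hence $\mu_j(S)\le cn^{-2}$ whenever $j>N+(n+1)^2$. Taking the largest such $n$, and using $\mu_j(S)\le\kappa^{-2}$ for $j\le N+4$, gives $\mu_j(S)\le c/j$.

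\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:weak}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The error $\bm\delta_t=\bm z_t-\bm z_t^R$ satisfies $\bm\delta_t=\bm F\bm\delta_{t-1}+(\bm\eta_t-\bm\eta_t^R)$. The last term is centred and independent of $\bm\delta_{t-1}$, so Theorem~\ref{thm:innovation} gives
\[
\mathbb E\|\bm\delta_t\|^2\le\varphi^2\,\mathbb E\|\bm\delta_{t-1}\|^2+qc_*h^2,
\qquad
\mathbb E\|\bm\delta_0\|^2\le qc_*h^2 .
\]
By induction,
\begin{equation}\label{eq:state}
\mathbb E\|\bm\delta_t\|^2\le qc_*h^2\sum_{r=0}^t\varphi^{2r}=qc_*\,\frac{1-\varphi^{2(t+1)}}{1-\varphi^2}\,h^2 .
\end{equation}
The regression terms and measurement errors cancel, so $\bm y_t-\bm y_t^R=\bm W\bm\delta_t$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Write $u=z_{i,t}$ and $v=z_{j,t'}$, and define $u^R$ and $v^R$ likewise. These fields are finite sums of centred innovations. Their mean squared norms are bounded uniformly in time and in $h\le1$, because $\varphi<1$ and \eqref{eq:state} holds. The two covariance functions differ by
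\[
\mathbb E\bigl[(u^R-u)(\bm s)\,v^R(\bm s')+u(\bm s)\,(v^R-v)(\bm s')\bigr],
\]
whose $L^2(\Omega\times\Omega)$ norm is at most $\mathbb E\bigl[\|u^R-u\|\|v^R\|+\|u\|\|v^R-v\|\bigr]$. This is $\mathcal O(h)$ by \eqref{eq:state} and the Cauchy--Schwarz inequality. Integrating against $g(\bm s)g'(\bm s')$, with $g,g'\in L^2(\Omega)$, gives the last assertion.
\end{proof}

\section{Boundary Effects}\label{app:boundary}

Let $P_R$ be the orthogonal projection of $L^2(\Omega)$ onto $\mathcal H_R$, and let $\tilde\eta$ be the stationary Mat\'ern field restricted to $\Omega$. Thus $\langle\tilde\eta,g\rangle=\tau\widetilde{\mathcal W}(A^*g)$, where $\widetilde{\mathcal W}$ is white noise on $\mathbb R^2$, and $A:L^2(\mathbb R^2)\to L^2(\Omega)$ applies $(\kappa^2-\Delta)^{-1}$ on the plane and restricts the result to $\Omega$. By Plancherel's theorem, $A$ is bounded into $\mathcal H^2(\Omega)$.

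\paragraph*{Orthogonal projection.} For the Neumann field, $\|\eta-P_R\eta\|\le\|\eta-\eta^R\|$, so Theorem~\ref{thm:innovation} applies directly. For the stationary field, put $B=(I-P_R)A$. The $L^2$ form of the interpolation estimate, $\|u-P_Ru\|\le ch^2\|u\|_{\mathcal H^2}$ \citep[Theorem~3.1.6]{ciarlet}, gives $\|Bg\|\le ch^2\|g\|$. Applied to the square meshes of Section~\ref{app:innovation}, it gives $\|Ag\|\le cn^{-2}\|g\|$ whenever $Ag$ is orthogonal to their nodal functions, so $\mu_j(A^*A)\le cj^{-2}$. Since $\|Bg\|\le\|Ag\|$, the min--max principle yields
\[
\tau^{-2}\,\mathbb E\|\tilde\eta-P_R\tilde\eta\|^2=\sum_{j\ge1}\mu_j(B^*B)\le c\sum_{j\ge1}\min(h^4,j^{-2})\le 2ch^2 .
\]
Section~\ref{app:main} then proves \eqref{eq:main} in both cases.

\paragraph*{Stationary field against the Neumann approximation.} Since $\mathcal H_R$ contains the constants, $S_R1=\kappa^{-2}$, and so $\operatorname{Var}\langle\eta^R,1\rangle=\tau^2\kappa^{-4}|\Omega|$ for every mesh. On the other hand,
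\[
\operatorname{Var}\langle\tilde\eta,1\rangle=\tau^2\bigl\|(\kappa^2-\Delta)^{-1}\mathbf 1_\Omega\bigr\|^2_{L^2(\mathbb R^2)}<\tau^2\kappa^{-4}|\Omega|,
\]
because the Fourier multiplier $(\kappa^2+|\bm\xi|^2)^{-1}$ is smaller than $\kappa^{-2}$ almost everywhere. The two standard deviations differ by some $d>0$ that does not depend on the mesh. Under any coupling, therefore, $\mathbb E\|\tilde\eta-\eta^R\|^2\ge d^2/|\Omega|$, and no bound of the form \eqref{eq:main} can hold in general for this pairing.

\end{document}
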